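# Quantile sensitivity and steady-state densities for linear recursions with discrete inputs: entropy thresholds at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinitesimal perturbation analysis (IPA) of quantiles usually assumes that the output has a density, and it needs batching unless the pathwise derivative is a function of the output. We relate these two properties through a density criterion for smooth random paths. We apply it to the recursion $X_t=\theta A_{U_t}X_{t-1}+b_{U_t}$ in any dimension, with stationary ergodic finite-valued inputs. Assume that the matrices are invertible with simple Lyapunov spectrum and that the vectors $b_u$ satisfy a nondegeneracy condition. Then, for almost every stable $\theta>0$, the steady-state distribution has the Kaplan–Yorke dimension, and it has a density if the input entropy exceeds the rate of volume contraction. No separation, transversality or norm bound is required. For almost every linear output and almost every $\theta$ at which the recursion is stable in mean, we also obtain a threshold for the unbatched IPA estimator. It converges in $L^1$ over quantile levels if the entropy is below the slowest contraction rate, and it is inconsistent at almost every level if the entropy is above that rate.

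*Keywords:* quantile; sensitivity analysis; stochastic recursion; absolute continuity; self-affine measure; Lyapunov dimension

2020 Mathematics Subject Classification: Primary 60G30; Secondary 65C05, 28A80, 37H15

## 1. Introduction

The sensitivity of a quantile to a parameter $\theta$ can be estimated by sorting simulation output and differentiating the observation of the appropriate rank. This IPA estimator was introduced by Hong [15] and studied further by Jiang and Fu [16] for independent replications. For dependent output, Liu and Hong [20] analyzed a kernel estimator, and Jiang and Fu [17] analyzed the IPA estimator and its batched versions.

Two hypotheses recur in this work. The first is that the output has a density. The second, used for special purposes, is that the derivative is a function of the output, $dY/d\theta=\phi(Y;\theta)$. It makes batching unnecessary in [16], and in [17] it passes regenerative and mixing structure to the derivative process. For a steady-state distribution, neither hypothesis is easy to check. Consider the recursion

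$$X_t=\theta A_{U_t}X_{t-1}+b_{U_t},\qquad X_t\in\mathbb R^p, \tag{1}$$

where $\theta$ is a discount or persistence factor. It includes autoregressions, random-coefficient models and multivariate perpetuities (Buraczewski et al. [4]). If the inputs $U_t$ take finitely many values, then the steady-state distribution is a self-affine measure, and it may or may not have a density.

The expected answer is given by the Kaplan–Yorke formula: the entropy of the input fills the contracting directions in order, starting with the slowest, and a density appears when all are filled. For $p=1$ there is an extensive theory; see Solomyak [27], Hochman [13], Saglietti et al. [25], and Käenmäki and Orponen [19]. In higher dimensions, Jordan et al. [18], building on Falconer [9], proved both predictions for almost all translations when the linear parts have norm below $1/2$. Bárány et al. [3] treated fixed translations and typical matrices under norm restrictions, and Shmerkin [26] treated some overlapping planar families by transversality. Under separation conditions and for independent inputs, dimension formulas are known in the plane [2, 14], in dimension three [23], and for diagonal systems [24]. For systems that contract only on average, Peres et al. [22] obtained densities on the line after adding continuous noise.

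**The main contribution of this paper** is a proof of both predictions for (1) at almost every $\theta$ in the whole stability interval, in every dimension and for stationary ergodic finite-valued inputs (Theorem 3). The matrices and translations are fixed, overlaps are unrestricted, and individual maps may expand. We assume invertibility and two nondegeneracy conditions, A2 and A3 below. They hold, for example, for independent inputs with Zariski dense matrices and any distinct translations. To our knowledge, the result is new for every $p\ge2$. As a consequence, under a first-moment condition, we locate the threshold beyond which IPA needs averaging, for almost every parameter and linear output (Theorem 4).

The proof comes from relating the two hypotheses above. At almost every $\theta$, the derivative of a smooth scalar output is a function of the output on the singular part of its distribution. Thus the residual variance that forces batching also forces a density. Theorem 1 is a multivariate, higher-order form of this statement.

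The most closely related methods are the following. The analytic principle behind Theorem 1 is due to De Philippis and Rindler [6] in Euclidean space and to De Philippis et al. [5] in Carnot groups. Tasso [29] related singularity and injectivity for orthogonal projections of general measures. We also use Feng's [10] entropy formula for self-affine measures. The device of studying the linear span of a conditional measure is familiar from measure rigidity, for example Eskin and Mirzakhani [8].

Section 2 proves the density criterion and analyzes IPA without a density assumption. Section 3 treats the recursion (1). Section 4 verifies the assumptions for two classes of models, and Section 5 concludes.

## 2. IPA without a density assumption

Throughout, $\Theta$ is an open interval, and "almost every" (a.e.) parameter or level refers to Lebesgue measure. The *fluctuation space* of a probability law on a finite-dimensional vector space is the linear subspace parallel to the smallest affine subspace of full measure. When the covariance matrix exists, this is its range.

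### 2.1. A density criterion based on pathwise derivatives

Let $Y=(Y_1,\dots,Y_d)$ be a random $C^\infty$ function on $\Theta$, and fix integers $n_1,\dots,n_d\ge1$ with sum $N$. Define

$$Z(\theta)=\big(Y_l^{(j)}(\theta)\big)_{1\le l\le d,\ 0\le j<n_l}\in\mathbb R^N,\qquad R(\theta)=\big(Y_l^{(n_l)}(\theta)\big)_{1\le l\le d}\in\mathbb R^d .$$

Let $(Sz)_{l,j}=z_{l,j+1}$ for $j<n_l-1$ and $(Sz)_{l,n_l-1}=0$. On $\mathbb R\times\mathbb R^N$, consider the divergence-free vector fields

$$L_0=\partial_\theta+Sz\cdot\nabla_z,\qquad L_l=\partial/\partial z_{l,n_l-1},\quad 1\le l\le d.$$

For smooth $\psi$, the chain rule gives

$$\frac{d}{d\theta}\psi(\theta,Z(\theta))=\Big(L_0\psi+\sum_{l=1}^dR_l(\theta)L_l\psi\Big)(\theta,Z(\theta)). \tag{2}$$

These fields are left invariant for the group law $(\theta,z)(\tau,w)=(\theta+\tau,e^{\tau S}z+w)$, and they generate its Lie algebra. The group is stratified, with dilations $\delta_\rho$ that multiply $\theta$ by $\rho$ and $z_{l,j}$ by $\rho^{n_l-j}$. Its homogeneous dimension is $Q=1+\sum_l n_l(n_l+1)/2$. Lebesgue measure, written $|\cdot|$, is invariant under both translations and under inversion. Convolution is defined by $(u*K)(x)=\int u(y)K(y^{-1}x)\,dy$.

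**Lemma 1.** (Folland [11], Stein [28].) *There are functions $K_0,\dots,K_d$, smooth away from the origin and homogeneous of degree $1-Q$, and a constant $C$, such that for all $u\in C_c^\infty$, all $i,j$ and all $\lambda>0$,*

$$u=\sum_i(L_iu)*K_i,\qquad \big|\{|(L_ju)*K_i|>\lambda\}\big|\le C\|u\|_1/\lambda .$$

The $K_i$ are right-invariant derivatives of the fundamental solution of $\sum_iL_i^2$; see [11, Section 2], or use the logarithmic kernel when $Q=2$. The inequality is the weak-type bound for convolution with a distribution that is homogeneous of degree $-Q$ and smooth away from the origin [28, Chapters I and XIII].

The next lemma is a form of the principle established in [5, Section 7]. We prove the version we need, following the singular-integral argument of [5, 6] with a partition of unity in place of a blow-up.

**Lemma 2.** *Let $m$ be a finite positive measure on an open set $O\subset\mathbb R^{1+N}$. Suppose that $\beta^0,\dots,\beta^d\in L^1(m;\mathbb R^{1+d})$ satisfy $\sum_{j=0}^dL_j(\beta^k_jm)=0$ in $O$, in the sense of distributions. Then the restriction of $m$ to the set where $\beta^0,\dots,\beta^d$ are linearly independent is absolutely continuous.*

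*Proof.* Call $(\sigma,g,f)$ admissible if $\sigma$ is a finite positive measure with compact Lebesgue-null support, $g=(g_{ij})$ and $f=(f_i)$ are finite signed measures, and

$$L_i\sigma=\sum_jL_jg_{ij}+f_i,\qquad 0\le i\le d. \tag{3}$$

Write $\|\cdot\|$ for total variation, summed over components.

*Step 1.* We show that for each $\eta>0$ there is $C_\eta$ such that every admissible triple supported in the unit ball $B_0$ satisfies

$$\|\sigma\|\le\eta\|f\|+C_\eta\|g\|. \tag{4}$$

Convolve the triple on the left with a smooth probability density supported near the identity, and call the result $(u,\tilde g,\tilde f)$. This preserves (3) and does not increase the norms. The supports lie in a fixed compact set, and $|\operatorname{supp}u|\to0$ as the support of the mollifier shrinks. Fix $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on that compact set, and put $B_1=\operatorname{supp}\zeta$.

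By Lemma 1, $u=u_1+u_2$, where

$$u_1=\sum_{i,j}(L_j\tilde g_{ij})*K_i,\qquad u_2=\sum_i\tilde f_i*K_i .$$

The functions $\zeta_i(y)=\int\zeta(yx)K_i(x)\,dx$ are smooth. Integration by parts therefore gives

$$\Big|\int\zeta u_1\Big|=\Big|\sum_{i,j}\int\tilde g_{ij}L_j\zeta_i\Big|\le C\|g\|.$$

Fix $1<a<Q/(Q-1)$. Since $K_i\in L^a_{\rm loc}$, we have $\|u_2\|_{L^a(B_1)}\le C\|f\|$. Outside $\operatorname{supp}u$ we have $u_2=-u_1$. Hence Lemma 1 and Hölder's inequality give, for every $\lambda>0$,

$$\int_{B_1}|u_2|\le\lambda|B_1|+C\|f\|\big(|\operatorname{supp}u|+C\|g\|/\lambda\big)^{1-1/a}.$$

Since $\|\sigma\|=\int\zeta u$, shrinking the mollifier yields

$$\|\sigma\|\le C\|g\|+C\lambda+C\|f\|(\|g\|/\lambda)^{1-1/a}.$$

Letting $\lambda\downarrow M\|g\|$, with $M$ large depending on $\eta$, proves (4).

*Step 2.* We show that every admissible triple satisfies

$$\|\sigma\|\le C\|g\|, \tag{5}$$

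with $C$ depending only on the group. Fix $0\le\psi\in C_c^\infty(B_0)$ with integral one, and put $\psi_y(x)=\rho^{-Q}\psi(\delta_{1/\rho}(y^{-1}x))$. Then $\int\psi_y(x)\,dy=1$ and $\sum_j\int|L_j\psi_y(x)|\,dy=C_0/\rho$. The triple $(\psi_y\sigma,\psi_yg,f^y)$ is admissible, where

$$f_i^y=\psi_yf_i+(L_i\psi_y)\sigma-\sum_j(L_j\psi_y)g_{ij}.$$

After translation and dilation, (4) gives $\|\psi_y\sigma\|\le\eta\rho\|f^y\|+C_\eta\|\psi_yg\|$. Integrating over $y$,

$$\|\sigma\|\le\eta\big(\rho\|f\|+C_0\|\sigma\|+C_0\|g\|\big)+C_\eta\|g\|.$$

Take $\eta=1/(2C_0)$ and let $\rho\to0$ to obtain (5).

*Step 3.* If the lemma fails, there is a compact Lebesgue-null set $F\subset O$ with $m(F)>0$ on which the matrix $(\beta_j^k)$ has a bounded inverse. Thus $\mathbf 1_F\delta_{ij}=\sum_ka_{ik}\beta_j^k$ for bounded Borel functions $a_{ik}$. Approximate $a_{ik}$ in $L^1(|\beta^k|m)$ by $\tilde a_{ik}\in C_c^\infty(O)$, and set

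$$\sigma=\mathbf 1_Fm,\qquad g_{ij}=\sum_k(a_{ik}-\tilde a_{ik})\beta_j^km,\qquad f_i=\sum_{j,k}(L_j\tilde a_{ik})\beta_j^km .$$

This triple is admissible, and $\|g\|$ can be made arbitrarily small. By (5), $m(F)=0$, a contradiction. □

**Theorem 1.** *Let $\xi$ be a random element of a standard Borel space, defined jointly with $Y$ and not depending on $\theta$. Let $\Gamma_\theta$ be the event that the conditional law of $R(\theta)$ given $(\xi,Z(\theta))$ has fluctuation space $\mathbb R^d$. Then, for a.e. $\theta$, the measure*

$$\Pr\{Z(\theta)\in\cdot\,,\ \Gamma_\theta\mid\xi\}$$

*is almost surely absolutely continuous on $\mathbb R^N$.*

*Proof.* Conditional laws can be chosen jointly measurable in $\theta$ and the conditioning variables, and absolute continuity is a Borel property of a measure. By conditioning on $\xi$ and applying Fubini's theorem, we may assume that $\xi$ is constant.

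Replace $\Theta$ by a relatively compact subinterval. Replace the probability by the equivalent one with density proportional to $(1+\sup_\Theta|R|)^{-1}$. This changes neither null sets nor conditional fluctuation spaces, and now $\mathbb E\sup_\Theta|R|<\infty$.

Let $m$ be the image of $d\theta\otimes\Pr$ under $(\theta,Y)\mapsto(\theta,Z(\theta))$. For $B$ in a countable algebra generating $\sigma(Y)$, put

$$\beta^B(\theta,z)=\mathbb E\big[\mathbf 1_B\,(1,R(\theta))\mid Z(\theta)=z\big].$$

Take $\psi\in C_c^\infty(\Theta\times\mathbb R^N)$, integrate (2) over $\Theta$, multiply by $\mathbf 1_B$ and take expectations. The result is $\sum_jL_j(\beta^B_jm)=0$.

Suppose that at a point $(\theta,z)$ all the vectors $\beta^B$ are orthogonal to some $(a_0,a)\ne0$. Under the conditional law at that point, $a_0+a\cdot R(\theta)$ has integral zero over every $B$ in the algebra, so it vanishes almost surely. Then $a\ne0$, and the fluctuation space is proper.

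Consequently, up to an $m$-null set, the set of $(\theta,z)$ with full fluctuation space is covered by countably many sets on each of which some $d+1$ of the $\beta^B$ are independent. By Lemma 2, the restriction of $m$ to this set has a density. Disintegration with respect to $\theta$ completes the proof. □

For scalar $Y$, let $\kappa_\theta(y,\cdot)$ be the conditional law of $Y'(\theta)$ given $Y(\theta)=y$. Let $G_\theta$ be the event that $\kappa_\theta(Y(\theta),\cdot)$ is a point mass. This is the event on which the derivative is a function of the output.

**Corollary 1.** *Let $Y$ be a scalar random $C^\infty$ function. For a.e. $\theta$, the following hold.*

*(i) For every Lebesgue-null Borel set $F$, the event $G_\theta$ occurs almost surely on $\{Y(\theta)\in F\}$.*

*(ii) If the paths are real analytic, then almost surely on $G_\theta$ the conditional law of the whole path $Y(\cdot)$ given $Y(\theta)$ is a point mass.*

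*Proof.* Exclude the exceptional parameters of Theorem 1 for $d=1$ and every $n_1$. Part (i) is the case $n_1=1$.

For (ii), suppose that $Y',\dots,Y^{(n-1)}$ at $\theta$ are Borel functions of $Y(\theta)$ on $G_\theta$. This holds for $n=2$. On $G_\theta$, the vector $(Y,\dots,Y^{(n-1)})$ then lies in a graph, which is Lebesgue null in $\mathbb R^n$. By Theorem 1 with $n_1=n$, the derivative $Y^{(n)}$ is a function of this vector on $G_\theta$, and hence of $Y(\theta)$. By induction, all Taylor coefficients are determined, and they determine the path. □

### 2.2. The IPA estimator for ergodic sequences

Let $\{Y_t(\cdot)\}$ be a stationary ergodic sequence of scalar random $C^\infty$ functions. We make the following assumption.

**A1.** $\mathbb E\sup_{\theta\in J}(|Y_0(\theta)|+|Y_0'(\theta)|)<\infty$ for every compact interval $J\subset\Theta$.

Let $q_\alpha(\theta)=\inf\{y:\Pr\{Y_0(\theta)\le y\}\ge\alpha\}$. Sort $Y_1(\theta),\dots,Y_n(\theta)$, breaking ties by time. Let $\hat q^n_\alpha$ be the observation of rank $\lceil\alpha n\rceil$, and let $I_n(\alpha)$ be the pathwise derivative of that observation. This is the unbatched IPA estimator. Define

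$$\varphi_\theta(y)=\int x\,\kappa_\theta(y,dx),\qquad v_\theta(y)=\int|x-\varphi_\theta(y)|\,\kappa_\theta(y,dx).$$

The first assertion below is Hong's formula [15]. Its almost-everywhere form is closely related to the one-dimensional continuity equation (Ambrosio et al. [1]).

**Theorem 2.** *Under A1, for a.e. $\theta$ we have $q_\alpha'(\theta)=\varphi_\theta(q_\alpha(\theta))$ for a.e. $\alpha$. Moreover, almost surely, for every Borel set $B\subset(0,1)$,*

$$\int_BI_n(\alpha)\,d\alpha\to\int_Bq'_\alpha\,d\alpha,\qquad \int_B|I_n(\alpha)-q'_\alpha|\,d\alpha\to\int_Bv_\theta(q_\alpha)\,d\alpha. \tag{6}$$

*Proof.* Fix $\theta$ satisfying Corollary 1(i), and regard $\alpha$ as uniform on $(0,1)$. The law of $(\hat q_\alpha^n,I_n(\alpha))$ is the empirical law of $(Y_t,Y_t')$. By the ergodic theorem, it almost surely converges weakly, and with first absolute moments, to the law of $(Y_0,Y_0')$. In particular, $\hat q^n_\alpha\to q_\alpha$ in $L^1(0,1)$, and the functions $I_n$ are uniformly integrable.

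Any weak limit of $(\alpha,\hat q^n_\alpha,I_n(\alpha))$ has the form $(\alpha,q_\alpha,D)$, with $(q_\alpha,D)$ distributed as $(Y_0,Y_0')$. If $q_\alpha$ is not an atom of $Y_0$, then it determines $\alpha$. If it is an atom, then it determines $D$, by Corollary 1(i). In both cases the conditional law of $D$ given $\alpha$ is $\kappa_\theta(q_\alpha,\cdot)$, so the limit is unique.

This gives the limits of $\int wI_n$ and $\int w|I_n-g|$ for bounded continuous functions $w,g$ on $(0,1)$. Approximation and uniform integrability extend them to $w=\mathbf 1_B$ and $g(\alpha)=\varphi_\theta(q_\alpha)$. Thus (6) holds with $\varphi_\theta(q_\alpha)$ in place of $q'_\alpha$.

It remains to identify the derivative. The function $\hat q^n_\alpha(\cdot)$ is locally Lipschitz. Its derivative is $I_n(\alpha)$ at a.e. $\theta$, because two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. For $[a,b]\subset J$,

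$$\int_B\big(\hat q^n_\beta(b)-\hat q^n_\beta(a)\big)\,d\beta=\int_a^b\!\int_BI_n(\beta)\,d\beta\,d\theta .$$

The inner integral on the right is bounded by $n^{-1}\sum_{t\le n}\sup_J|Y_t'|$, which is almost surely bounded in $n$. Fubini's theorem and dominated convergence give

$$\int_B\big(q_\beta(b)-q_\beta(a)\big)\,d\beta=\int_B\!\int_a^b\varphi_\theta(q_\beta(\theta))\,d\theta\,d\beta .$$

Almost every $\alpha$ is a Lebesgue point of the $L^1(J)$-valued map $\beta\mapsto\varphi_\cdot(q_\beta(\cdot))$. For such $\alpha$, take $B=(\alpha-\delta,\alpha)$, divide by $\delta$ and let $\delta\downarrow0$. Since quantiles are left continuous in the level,

$$q_\alpha(b)-q_\alpha(a)=\int_a^b\varphi_\theta(q_\alpha(\theta))\,d\theta\qquad\text{for all }[a,b]\subset J.$$

Differentiation and Fubini's theorem complete the proof. □

**Remark 1.** By the first limit in (6), averaging $I_n$ over $(\alpha-\delta,\alpha+\delta)$ recovers $q'_\alpha$ for a.e. $\alpha$, as $n\to\infty$ and then $\delta\to0$. By the second limit and Corollary 1(i), $I_n$ converges in $L^1$ without averaging over those levels whose quantiles lie in the singular part of the distribution.

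## 3. Linear recursions with discrete inputs

Let $\{U_t,t\in\mathbb Z\}$ be stationary and ergodic, with values in a finite set and entropy rate $h$. Let $A_u$ be invertible $p\times p$ matrices, and let $b_u\in\mathbb R^p$. A *stationary* family below is a measurable function of the shifted input sequence. We omit the time index when it is zero, and all $\sigma$-fields are completed.

Oseledets' theorem gives distinct Lyapunov exponents $\lambda_1>\dots>\lambda_s$ and a stationary splitting

$$\mathbb R^p=E_1(t)\oplus\dots\oplus E_s(t),\qquad A_{U_t}E_i(t-1)=E_i(t).$$

The nonzero vectors in $E_i$ are those with exponential growth rate $\lambda_i$ under forward iteration and $-\lambda_i$ under backward iteration. Write $d_i=\dim E_i$.

The stationary solution of (1) is

$$X_0(\theta)=b_{U_0}+\sum_{j\ge1}\theta^jA_{U_0}\cdots A_{U_{-j+1}}b_{U_{-j}}. \tag{7}$$

Almost surely, it is analytic for $|\theta|<e^{-\lambda_1}$. We take $\Theta=(0,e^{-\lambda_1})$ and define the contraction rates $\chi_i=-\log\theta-\lambda_i$, so that $0<\chi_1<\dots<\chi_s$. We make two assumptions, neither of which involves $\theta$.

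**A2.** If a stationary family of subspaces $M(t)\subset E_i(t)$ satisfies $A_{U_t}M(t-1)=M(t)$, then $M=\{0\}$ almost surely or $M=E_i$ almost surely.

**A3.** For all $i$ and all $u\ne u'$, almost surely $b_u-b_{u'}\notin\bigoplus_{j\ne i}E_j$.

**Remark 2.** A2 holds whenever the spectrum is simple, that is, all $d_i=1$. For any given matrices and input process, A3 holds for almost every choice of the $b_u$, by Fubini's theorem.

### 3.1. Dimension and density of the steady-state distribution

A measure $\mu$ has *exact dimension* $D$ if $\log\mu(B(x,\rho))/\log\rho\to D$ as $\rho\to0$, for $\mu$-a.e. $x$. The Kaplan–Yorke, or Lyapunov, dimension is

$$D_L(\theta)=\max\Big\{\sum_i\gamma_i:\ 0\le\gamma_i\le d_i,\ \sum_i\gamma_i\chi_i\le h\Big\}. \tag{8}$$

The maximum is attained by making $\gamma_1,\gamma_2,\dots$ as large as possible, in that order.

Let $\mathcal F_t=\sigma(U_{t+1},U_{t+2},\dots)$. For $1\le r\le s$, the space $V_r(t)=\bigoplus_{i>r}E_i(t)$ is determined by forward growth rates, so it is $\mathcal F_t$-measurable. Let $\Pi_r(t)$ be the orthogonal projection onto $V_r(t)^\perp$. For fixed $\theta$, define the $\sigma$-fields and conditional entropies

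$$\mathcal G^r_t=\mathcal F_t\vee\sigma\big(\Pi_r(t)X_t(\theta)\big),\qquad h_r=H(U_0\mid\mathcal G_0^r),\qquad h_0=H(U_0\mid\mathcal F_0)=h .$$

Then $h_0\ge h_1\ge\dots\ge h_s\ge0$. The next result holds for ergodic inputs and affine systems that contract on average, without separation assumptions.

**Lemma 3.** (Feng [10, Theorems 1.2–1.4].) *For $\theta\in\Theta$, put $\gamma_i=(h_{i-1}-h_i)/\chi_i$. The law of $X_0(\theta)$ has exact dimension $\gamma_1+\dots+\gamma_s$. For each $r$, the conditional law of $\Pi_rX_0(\theta)$ given $\mathcal F_0$ almost surely has exact dimension $\gamma_1+\dots+\gamma_r$.*

Lemma 3 leaves the entropies $h_r$ unknown. The following alternative determines them.

**Lemma 4.** *Suppose that A2 and A3 hold. For a.e. $\theta\in\Theta$ and every $1\le r\le s$, one of the following holds:*

*(a) $h_r=0$;*

*(b) almost surely, the conditional law of $\Pi_rX_0(\theta)$ given $\mathcal F_0$ is absolutely continuous on $V_r^\perp$, and the conditional law of the path $X_0(\cdot)$ given $\mathcal G^r_0$ is not a point mass.*

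*Proof.* Fix $r$ and write $\mathcal G_t=\mathcal G_t^r$. Steps 1–3 hold for every $\theta\in\Theta$.

*Step 1: the fluctuation spaces are invariant.* Since $A_{U_t}V_r(t-1)=V_r(t)$, the recursion (1) expresses $\Pi_r(t)X_t$ in terms of $\Pi_r(t-1)X_{t-1}$ and $U_t,U_{t+1},\dots$. Hence $\mathcal G_t\subset\mathcal G_{t-1}$.

For $K\ge0$, consider the Taylor polynomial

$$J_t^K=\sum_{j=0}^K\frac{X_t^{(j)}(\theta)}{j!}\,\varepsilon^j$$

in the space of $\mathbb R^p$-valued polynomials modulo $\varepsilon^{K+1}$. It satisfies

$$J^K_t=(\theta+\varepsilon)A_{U_t}J^K_{t-1}+b_{U_t}.$$

Let $\mathcal D^K(t)$ be the fluctuation space of the conditional law of $J_t^K$ given $\mathcal G_t$.

Because $U_t$ is $\mathcal G_{t-1}$-measurable, the conditional law of $J_t^K$ given $\mathcal G_{t-1}$ has fluctuation space $(\theta+\varepsilon)A_{U_t}\mathcal D^K(t-1)$. Further conditioning can only reduce a fluctuation space, so this space is contained in $\mathcal D^K(t)$. The linear map is invertible and the dimensions are stationary. Therefore

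$$(\theta+\varepsilon)A_{U_t}\mathcal D^K(t-1)=\mathcal D^K(t)\quad\text{almost surely}. \tag{9}$$

*Step 2: they split along the Oseledets spaces.* Let $E_i[\varepsilon]$ denote the truncated polynomials with coefficients in $E_i$. Multiplication by $(1+\varepsilon/\theta)^{\pm n}$ has norm at most polynomial in $n$. Hence the Oseledets spaces of the maps in (9) are the $E_i[\varepsilon]$, with the distinct exponents $-\chi_i$.

Apply Oseledets' theorem to the restriction of these maps to $\mathcal D^K$. It shows that $\mathcal D^K$ is spanned by vectors whose forward and backward growth rates are opposite. Each such vector lies in a single $E_i[\varepsilon]$. Thus

$$\mathcal D^K=\bigoplus_i\mathcal D_i^K,\qquad \mathcal D_i^K=\mathcal D^K\cap E_i[\varepsilon]. \tag{10}$$

The dimensions of these spaces are deterministic, by ergodicity. Truncation maps $\mathcal D^{K+1}$ onto $\mathcal D^K$, and hence maps $\mathcal D_i^{K+1}$ onto $\mathcal D_i^K$.

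For $i\le r$, let $k_i=k_i(\theta)$ be the least $K$ with $\mathcal D_i^K\ne\{0\}$, or $\infty$ if there is none. Since $\mathcal D^0\subset V_r$, we have $k_i\ge1$. If $k_i<\infty$, then $\mathcal D_i^{k_i}=\varepsilon^{k_i}M$ for a nonzero subspace $M\subset E_i$. This subspace is invariant by (9), so A2 gives

$$\mathcal D_i^{k_i}=\varepsilon^{k_i}E_i. \tag{11}$$

Define the increasing sequence of spaces

$$W_j=V_r\oplus\bigoplus_{i\le r:\ k_i\le j}E_i,\qquad j\ge0. \tag{12}$$

By (10) and (11), $W_j$ is the span of $V_r$ and all coefficients of elements of $\mathcal D^j$. It follows that

$$W_j\ \text{ and }\ X_0^{(j)}(\theta)\bmod W_j\ \text{ are }\mathcal G_0\text{-measurable}. \tag{13}$$

*Step 3: some $k_i$ is infinite.* In this case $W=\bigcup_jW_j$ is contained in $\bigoplus_{j\ne i}E_j$. Under the conditional law given $\mathcal G_0$, the space $W$ is constant. By (13), so is every Taylor coefficient at $\theta$ of $X_0(\cdot)\bmod W$.

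By analytic continuation, the value of this function at zero is also conditionally constant. By (7), that value is $b_{U_0}\bmod W$. Under A3, the vectors $b_u$ are almost surely distinct modulo $W$. Thus $U_0$ is $\mathcal G_0$-measurable, which is (a).

*Step 4: all $k_i$ are finite.* First fix an arbitrary vector $\mathbf k$ of $r$ positive integers, and define $W_j$ by (12). These spaces do not depend on $\theta$, because the Oseledets spaces do not. Let $\xi$ consist of $(U_t)_{t\ge1}$ and the spaces $W_j$.

Choose, measurably in $\xi$, an orthonormal basis $w_1,\dots,w_d$ of $V_r^\perp$ such that

$$w_l\in W_{n_l}\cap W_{n_l-1}^\perp,$$

where the integers $n_l\ge1$ are deterministic. Apply Theorem 1 to $\xi$ and $Y_l(\cdot)=\langle w_l,X_0(\cdot)\rangle$, with orders $n_l$. Discard the resulting null set of parameters for each of the countably many $\mathbf k$.

Now take a remaining $\theta$ for which all $k_i(\theta)$ are finite, and use $\mathbf k=(k_i(\theta))_{i\le r}$. By (13), $\xi$ and $Z(\theta)$ are $\mathcal G_0$-measurable. Conversely, they determine $(U_t)_{t\ge1}$ and $\Pi_rX_0(\theta)$. Therefore

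$$\sigma(\xi,Z(\theta))=\mathcal G_0 .$$

With $K=\max_ik_i$, the conditional fluctuation space of $R(\theta)$ is thus the image of $\mathcal D^K$ under the map

$$\sum_j\Delta_j\varepsilon^j\longmapsto\big(n_l!\,\langle w_l,\Delta_{n_l}\rangle\big)_{l\le d}. \tag{14}$$

We show that this map is onto. Let $i\le r$ and $e\in E_i$. By (11) and the surjectivity of truncation, $\mathcal D^K_i$ contains a polynomial equal to $\varepsilon^{k_i}e$ plus higher-order terms with coefficients in $E_i$. The $l$th coordinate of its image is:

- zero if $n_l<k_i$, because the coefficient vanishes;
- zero if $n_l>k_i$, because $E_i\subset W_{n_l-1}$;
- $k_i!\langle w_l,e\rangle$ if $n_l=k_i$.

Since $W_j=W_{j-1}\oplus\bigoplus_{k_i=j}E_i$, these images span each block of coordinates $\{l:n_l=j\}$. Hence (14) is onto, and $\Pr(\Gamma_\theta)=1$. In particular, the conditional law of the path given $\mathcal G_0$ is almost surely not a point mass.

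By Theorem 1, $Z(\theta)$ has a conditional density given $\xi$. Hence so does $\Pi_rX_0(\theta)$, as an element of $V_r^\perp$. Averaging over $\xi$ given $\mathcal F_0$ proves (b). □

**Theorem 3.** *Suppose that A2 and A3 hold. For a.e. $\theta\in(0,e^{-\lambda_1})$, the steady-state distribution of (1) has exact dimension $D_L(\theta)$. It is absolutely continuous on $\mathbb R^p$ if*

$$h>\sum_id_i\chi_i=-p\log\theta-\mathbb E\log|\det A_{U_0}|, \tag{15}$$

*and singular if the opposite strict inequality holds.*

*Proof.* Fix $\theta$ as in Lemma 4, and let $\gamma_i$ be as in Lemma 3. Whenever (b) holds for an index $r$, Lemma 3 gives $\gamma_1+\dots+\gamma_r=d_1+\dots+d_r$.

Suppose first that (a) holds for some index, and let $r$ be the least one. Then $\gamma_i=d_i$ for $i<r$, and $\gamma_i=0$ for $i>r$. Also $0\le\gamma_r\le d_r$, because $\dim V_r^\perp=d_1+\dots+d_r$. Finally,

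$$\sum_i\gamma_i\chi_i=h_0-h_r=h.$$

Thus $(\gamma_i)$ is the maximizer in (8), and the dimension is $D_L(\theta)$. In this case (15) fails.

Otherwise, (b) holds for every $r$. Then $\gamma_i=d_i$ for all $i$, so $h\ge\sum_id_i\chi_i$ and $D_L(\theta)=p$. Since $V_s=\{0\}$, alternative (b) with $r=s$ shows that $X_0(\theta)$ has a density. This must be the case when (15) holds.

If $h<\sum_id_i\chi_i$, then the dimension is less than $p$, and the distribution is singular. □

**Remark 3.** (i) Exceptional parameters do occur. For $p=1$, $A_u=1$ and independent fair signs $b_{U_t}$, the distribution is singular at $\theta=(\sqrt5-1)/2$ (Erdős [7]), although (15) holds. (ii) A2 cannot be omitted. If $p=2$ and there are two input values with $A_u=I$ and distinct $b_u$, then A3 holds, but the distribution lies on a line for every $\theta$. (iii) A3 cannot be omitted either, as the choice $b_u\equiv0$ shows.

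### 3.2. Quantile sensitivity of a linear output

Let $Y_t=c^\top X_t$, for example the value of a portfolio with weights $c$. Define

$$\theta^*=e^{-h-\lambda_1},\qquad \bar\theta=\exp\Big(-\limsup_{n\to\infty}\frac1n\log\mathbb E\|A_{U_n}\cdots A_{U_1}\|\Big).$$

We call the recursion *stable in mean* if $\theta<\bar\theta$. Jensen's inequality gives $\bar\theta\le e^{-\lambda_1}$, with equality when the matrix is constant. By (7), A1 holds on $(0,\bar\theta)$. Note that $\theta>\theta^*$ is equivalent to $h>\chi_1$.

**Theorem 4.** *Suppose that A2 and A3 hold. For a.e. $(\theta,c)\in(0,\bar\theta)\times\mathbb R^p$, the following hold.*

*(i) If $\theta<\theta^*$, then $Y_0$ has a singular distribution, and*

$$\int_0^1|I_n(\alpha)-q'_\alpha|\,d\alpha\to0\quad\text{almost surely}.$$

*(ii) If $\theta>\theta^*$, then $Y_0$ has a density. For every Borel set $B\subset(0,1)$ of positive measure, $\int_B|I_n(\alpha)-q'_\alpha|\,d\alpha$ converges almost surely to a positive constant. For a.e. $\alpha$, $I_n(\alpha)$ does not converge in probability to $q'_\alpha$.*

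*Proof.* Corollary 1 and Theorem 2 apply for every $c$ and a.e. $\theta$. Choosing conditional laws jointly measurable in $(\theta,c)$, we may use them for a.e. pair.

If $h<\chi_1$, then $D_L(\theta)<1$. By Theorem 3, $X_0$ is carried by a set of Hausdorff dimension less than one, and hence so is $Y_0$. Corollary 1(i) gives $v_\theta(Y_0)=0$ almost surely, and (6) proves (i).

Suppose that $h>\chi_1$. We claim that $Y_0(\theta)$ has a density and that the conditional law of the input sequence given $Y_0(\theta)$ is almost surely nondegenerate on the coordinates $t\le0$. For $p=1$, the proof of Theorem 3 shows that alternative (b) of Lemma 4 holds, which gives the claim.

For $p\ge2$, the law of $X_0$ has exact dimension greater than one. It is therefore a countable sum of compactly supported measures $\mu$ with

$$\iint|x-y|^{-a}\,\mu(dx)\,\mu(dy)<\infty$$

for some $a\in(1,p)$. For such a measure and a.e. $c$, the image under $x\mapsto c^\top x$ is absolutely continuous, and almost all conditional measures on the fibres have finite $(a-1)$-energy (Mattila [21, Theorems 9.7 and 10.7]). In particular, they have no atoms. Absolute continuity and absence of atoms pass to the countable sum. Since $X_0$ is a function of $(U_t)_{t\le0}$, the claim follows.

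For a.e. $c$, the path $Y_0(\cdot)$ determines $(U_t)_{t\le0}$. Indeed, by A3 the $b_u$ are distinct, so outside countably many hyperplanes we have $c^\top A_{u_1}\cdots A_{u_j}(b_u-b_{u'})\ne0$ for all words, including the empty one, and all $u\ne u'$. The inputs can then be read successively from the coefficients of $c^\top X_0(\cdot)$ in (7).

Hence the conditional law of $Y_0(\cdot)$ given $Y_0(\theta)$ is almost surely not a point mass. By Corollary 1(ii), $\Pr(G_\theta)=0$. Thus $v_\theta(q_\alpha)>0$ for a.e. $\alpha$, and (6) gives the positive limit.

Finally, suppose that $I_n(\alpha)\to q'_\alpha$ in probability for all $\alpha$ in a set $B$ of positive measure. Along a subsequence, almost surely, convergence then holds for a.e. $\alpha\in B$. Uniform integrability in $\alpha$ would make the limit over $B$ zero, a contradiction. □

**Remark 4.** Theorem 4 also holds for the estimator computed from a run started at a fixed state $x$. That run differs from the stationary one by $\theta^tA_{U_t}\cdots A_{U_1}(x-X_0(\theta))$. This difference and its derivative tend to zero almost surely, so the empirical limits used in Theorem 2 are unchanged.

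## 4. Examples

### 4.1. Random-coefficient recursions

**Corollary 2.** *Let the inputs be independent and identically distributed, with every value having positive probability. Suppose that the $b_u$ are distinct and that the Zariski closure of the semigroup generated by the $A_u$ contains $\mathrm{SL}_p(\mathbb R)$. Then the conclusions of Theorems 3 and 4 hold.*

*Proof.* Under this density condition, the Lyapunov spectrum is simple, and stationary measures on the flag variety give zero mass to proper algebraic subsets (Goldsheid and Margulis [12]). The same holds for the inverse matrices. Simplicity gives A2.

The flag $(E_1\oplus\dots\oplus E_i)_i$ depends only on $(U_t)_{t\le0}$, and its law is stationary for the matrices. The flag $(V_i)_i$ depends only on $(U_t)_{t\ge1}$, and its law is stationary for their inverses. The two flags are independent.

Fix $w\ne0$ and $i$. Almost surely $w\notin V_i$. Given $V_i$, the space $E_1\oplus\dots\oplus E_{i-1}$ is almost surely complementary to $V_i+\mathbb Rw$. Hence $w\notin\bigoplus_{j\ne i}E_j$ almost surely, which gives A3. □

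### 4.2. Autoregressions

Let the $U_t$ take finitely many real values, and consider

$$y_t=\theta a_1y_{t-1}+\theta^2a_2y_{t-2}+\dots+\theta^pa_py_{t-p}+U_t,\qquad a_p\ne0 .$$

The state $X_t=(y_t,\theta y_{t-1},\dots,\theta^{p-1}y_{t-p+1})^\top$ satisfies (1), with $A_u$ equal to the companion matrix $A$ and $b_u=ue_1$.

**Corollary 3.** *Suppose that the eigenvalues of $A$ are simple, and that two of them have equal modulus only if they are complex conjugates. If some eigenvalue is not real, suppose also that the input is weakly mixing. Then the conclusions of Theorems 3 and 4 hold. In particular, for a.e. $\theta\in\Theta$, the law of $p$ consecutive observations has a density if $\theta^p|a_p|>e^{-h}$, and is singular if $\theta^p|a_p|<e^{-h}$.*

*Proof.* The $E_i$ are the real eigenlines and the invariant planes of conjugate pairs. The vector $e_1$ is cyclic for $A$, so it lies in no proper invariant subspace. This gives A3.

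In suitable coordinates, $A$ acts on an invariant plane as a multiple of a rotation through an angle $\omega\notin\pi\mathbb Z$. A stationary invariant line with angle $\tau$ would give an eigenfunction $e^{2\mathrm i\tau}$ of the shift, with eigenvalue $e^{2\mathrm i\omega}\ne1$. Weak mixing excludes this, so A2 holds. □

For instance, take independent fair signs and $(a_1,a_2)=(1.8,-0.8)$, so that the eigenvalues are $1$ and $0.8$. Table 1 shows the three regimes.

TABLE 1: The second-order example, for a.e. $(\theta,c)$.

| Range of $\theta$ | Law of $X_0$ | Law of $c^\top X_0$ | Unbatched IPA |
|---|---|---|---|
| $(0,1/2)$ | dimension $\log2/\log(1/\theta)$ | singular | converges in $L^1(0,1)$ |
| $(1/2,\sqrt{5/8})$ | dimension $1+\log(2\theta)/\log(5/(4\theta))$ | has a density | inconsistent at a.e. level |
| $(\sqrt{5/8},1)$ | has a density | has a density | inconsistent at a.e. level |

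The case $p=1$, $a_1=1$ is the centered discrete Ornstein–Uhlenbeck model considered in [17], with finite-valued innovations in place of Gaussian ones. With independent fair signs, the threshold for the autoregressive coefficient is $1/2$.

## 5. Conclusion

For smooth sample paths and almost every parameter, conditional variability of the pathwise derivative forces a density. For the recursion (1), the conditional fluctuation spaces are invariant and split along the Oseledets spaces. Under A2 and A3, this yields the Kaplan–Yorke dimension and the density threshold at almost every stable parameter. When the recursion is stable in mean, it also yields the threshold for unbatched IPA for almost every linear output.

The results do not identify the exceptional parameters. They give no continuity of the density, which [17] assumes, and the convergence in Theorem 4(i) is over levels rather than at a prescribed level. The proof of Lemma 4 uses that $\theta$ multiplies all matrices by a scalar, so that the Oseledets spaces stay fixed. Families in which these spaces move with the parameter would need a further argument.
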